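\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,cite,hyperref}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\def\C{{\cal C}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\M{{\cal M}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\X{{\bf X}}
\def\sub{\partial}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\prox{{\rm prox}}
\def\dist{{\rm dist}}
\def\ri{{\rm ri}\,}
\def\inte{{\rm int}\,}
\def\gph{{\rm gph}\,}
\def\para{{\rm par}\,}
\def\aff{{\rm aff}\,}
\def\conv{{\rm conv}\,}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
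{\bf EVERY CONVEX FUNCTION IS NEARLY\\ STRICTLY TWICE EPI-DIFFERENTIABLE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Strict twice epi-differentiability is the second-order property behind smooth dependence of solutions in nonsmooth optimization. Hang and Sarabi derived it from $\C^2$-partial smoothness. We show that, up to a set of arbitrarily small measure, it requires no structure beyond convexity. For every proper lower semicontinuous convex function $f$ on a Euclidean space, every set $E$ of finite measure, and every $\ve>0$, there is a convex function $g$ that is strictly twice epi-differentiable at all points of its subgradient graph and whose proximal mapping equals that of $f$ on $E$ outside a set of measure less than $\ve$. Equivalently, Lusin's theorem holds within the class of proximal mappings. Examples show that the statement fails for $\C^2$-partial smoothness, and that it fails if the Moreau envelopes are required to agree. Applications to prox-regular functions and to generalized equations with arbitrary convex regularizers are given.\\[1ex]
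{\bf Keywords.} strict twice epi-differentiability, $\C^2$-partial smoothness, proximal mapping, Lusin property, Macbeath region, strong metric regularity.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 26B25, 52A41, 90C31}

\section{Introduction}

This paper takes up the comparison, begun by Hang and Sarabi \cite{HS}, between two ways of saying that a nonsmooth function behaves like a smooth one. The first is the {\em $\C^2$-partial smoothness} of Lewis \cite{Lew}, which postulates an active manifold. The second is the {\em strict twice epi-differentiability} of Poliquin and Rockafellar \cite{pr,pr2}. It is proved in \cite{HS} that, for prox-regular functions and under a relative interior condition, the first implies the second. The second is what the applications use. It gives continuously differentiable proximal mappings, the equivalence of metric regularity and strong metric regularity, and smooth solution mappings for generalized equations \cite{HaS23,Gfr,HS}.

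So far the property has been obtained from special structure. It is understood for polyhedral functions \cite{HJS}, for certain composite and decomposable functions \cite{HaS22,HaS23}, and for partly smooth functions \cite{HS}. The generic results also need structure, either semialgebraicity \cite{BDL,DIL} or semismoothness$^*$ of the subgradient mapping (see \cite[Theorem~2.16]{Gfr}). A general convex function can fail to be strictly twice epi-differentiable at every point. One may therefore ask whether the notion really reaches much further than partial smoothness.

We show that it reaches every convex function, in the sense in which continuity reaches every measurable function. Given a convex function $f$, a set $E$ of finite measure, and $\ve>0$, we construct a {\em convex} function $g$, strictly twice epi-differentiable {\em everywhere}, with
\begin{equation}\label{intro}
\big|\{z\in E\mid \prox_g(z)\ne\prox_f(z)\}\big|<\ve .
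\end{equation}
The equality of the two mappings outside the exceptional set is exact. Consequently $g$ can replace $f$ in generalized equations without moving the solutions, except for a small set of right-hand sides. No such statement holds for $\C^2$-partial smoothness, even on the real line.

In analytic terms, \eqref{intro} is a $\C^2$ Lusin theorem for gradients that preserves both inequalities $0\preceq\nabla^2u\preceq I$. Without constraints the result is classical; see \cite{Alb}. Azagra and Haj\l asz \cite{AH} obtained convex approximants of class $\C^{1,1}_{\rm loc}$, and Azagra, Drake, and Haj\l asz \cite{ADH} obtained convex $\C^2$ approximants of locally strongly convex functions. In our problem both inequalities may be active on the same set of positive measure, in directions that vary from point to point. There is then no room for the errors of a partition of unity. Moreover, the theorem becomes false if function values must be matched, as they are in \cite{AH,ADH}.

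Section~\ref{sect:pre} fixes notation and states the results we quote. Section~\ref{sect:ae} proves two almost everywhere properties of convex functions. One of them says that the formula of \cite{HS} for the second subderivative has a counterpart without any active manifold. Section~\ref{sect:main} contains the main theorem and the examples. Section~\ref{sect:app} treats prox-regular functions and generalized equations.

\section{Tools of Variational Analysis}\label{sect:pre}

Let $\X$ be a Euclidean space of dimension $n$ with closed unit ball $\B$, and let $q=\frac12\|\cdot\|^2$. We write $|S|$ for Lebesgue outer measure. For a convex set $S$, $\ri S$ is its relative interior and $\para S$ is the subspace parallel to $\aff S$. Convex functions are always proper and lower semicontinuous. Other terminology follows \cite{rw}.

A function $f$ is {\em strictly twice epi-differentiable} at $\bar x$ for $\bar v\in\sub f(\bar x)$ if the functions
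$$h\mapsto \frac{f(x+th)-f(x)-t\la v,h\ra}{\frac12t^2}$$
epi-converge as $t\searrow0$ and $(x,v)\to(\bar x,\bar v)$ in $\gph\sub f$ with $f(x)\to f(\bar x)$. For convex $f$ this is equivalent to strict proto-differentiability of $\sub f$, that is, to convergence of the sets $(\gph\sub f-(x,v))/t$; see \cite[Corollary~4.3]{pr2}. The graph of $\sub f$ is parametrized by $z\mapsto(\prox_f(z),z-\prox_f(z))$, where $\prox_f=(I+\sub f)^{-1}$. Hence, if $\prox_f$ is $\C^1$-smooth, this graph is a $\C^1$ manifold and $f$ is strictly twice epi-differentiable at each of its points. The converse also holds \cite[Theorem~4.7]{HaS23}.

Let $\cP$ be the convex set of all $w:\X\to\R$ such that $w$ and $q-w$ are convex. Equivalently, $w\in\C^{1,1}$ and $0\preceq\nabla^2w\preceq I$ almost everywhere (a.e.). By Moreau's theorem \cite{Mor}, these are exactly the functions $w=(g+q)^*$ with $g$ convex, and then
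$$\nabla w=\prox_g,\qquad q-w=(g^*+q)^* .$$

A {\em jet} at $p\in\X$ consists of a value $w(p)\in\R$ and a gradient $x\in\X$. With it we associate
$$v=p-x,\qquad \alpha_p=\la x,p\ra-q(x)-w(p),\qquad \alpha^*_p=\la x,v\ra-\alpha_p .$$
For a jet of $(g+q)^*$ we have $v\in\sub g(x)$, $\alpha_p=g(x)$, and $\alpha_p^*=g^*(v)$. Put $\ell_p(z)=w(p)+\la x,z-p\ra$ and $\pi_p(z)=\ell_p(z)+q(z-p)$. Every $w\in\cP$ lies between its functions $\ell_p$ and $\pi_p$. For jets at $p=x+v$ and $p'=x'+v'$, a direct calculation gives
\begin{equation}\label{D}
\pi_{p'}(z)-\ell_p(z)=q(z-x-v')+D(p,p'),\qquad D(p,p'):=\alpha_p+\alpha^*_{p'}-\la x,v'\ra .
\end{equation}

\begin{Proposition}[extension of jets; \cite{Wel,LeG,ALM}]\label{ext}
A continuous family of jets on a compact set is the restriction of some $w\in\cP$ if and only if $D(p,p')\ge0$ for all ordered pairs of its points.
\end{Proposition}

One such extension is the convex envelope of $\min_p\pi_p$. Next, the {\em face} of $w\in\cP$ through $p$ is the convex set $\{z\mid\nabla w(z)=\nabla w(p)\}$. Caravenna and Daneri \cite{CD} proved that the conditional measures of Lebesgue measure on the faces of a convex function are equivalent to the Hausdorff measures of the corresponding dimensions. We need only the following consequence, whose first part is due to Larman \cite{Lar}; see also \cite{DL}.

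\begin{Proposition}[null sets and faces]\label{cd}
Let $w\in\cP$ and $|N|=0$. Then a.e.\ point $p$ lies in the relative interior of its face $F$, and $N\cap F$ is null for the Lebesgue measure of $\aff F$ (counting measure if $F=\{p\}$).
\end{Proposition}

We also use the weak $(1,1)$ inequality of Calder\'on and Zygmund \cite[Chapters~II--III]{Ste}. Apply it in two of the variables, rescale one of them, and integrate over the others. For compactly supported $\Psi\in\C^{1,1}$ and $i\ne j$ this gives
\begin{equation}\label{cz}
t\,\big|\{|\sub_{ij}\Psi|>t\}\big|\le C\big(\mu\|\sub_{ii}\Psi\|_{L^1}+\mu^{-1}\|\sub_{jj}\Psi\|_{L^1}\big)\quad\mbox{for all } t,\mu>0 .
\end{equation}

Write $\Delta w(z;e)=w(z+e)+w(z-e)-2w(z)$. For a continuous function $w$ and a continuous field $a$ of symmetric operators on an open set, $\nabla^2w\succeq a$ is meant in the sense of distributions. It is equivalent to
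$$\liminf_{\tau\searrow0}\tau^{-2}\Delta w(z;\tau h)\ge\la a(z)h,h\ra\quad\mbox{for all } z \mbox{ and } h,$$
and it is preserved by locally bounded suprema. If $w$ is convex, it suffices to check it a.e.\ for the Alexandrov Hessian. Finally, $w_\delta$ is the convolution of $w$ with a fixed smooth even probability kernel, rescaled to have support in $\delta\B$. If $w\in\cP$, then $w_\delta\in\cP$ and $w\le w_\delta\le w+\delta^2/2$.

\section{Second-Order Structure of Convex Functions}\label{sect:ae}

In this section $f$ is convex and $u=(f+q)^*$. The symbols $\ell_z$ and $D$ refer to the jets of $u$, and $b_z=u-\ell_z\ge0$. Since $\nabla^2b_z\preceq I$, we have $\|\nabla b_z\|^2\le2b_z$, and hence
\begin{equation}\label{b}
b_z(y+h)\le2b_z(y)+\|h\|^2 .
\end{equation}
Euclidean balls do not see the directions in which $u$ is almost affine. We use instead the Macbeath regions
$$M(z;\delta,\sigma)=\{e\in\sigma\B\mid\Delta u(z;e)\le\delta^2\},\qquad0<\delta\le\sigma .$$
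They are compact, convex, and symmetric, and they contain $\delta\B$. Moreover, $b_z\le\delta^2$ on $z+M(z;\delta,\sigma)$. Part (a) below is a version of the engulfing lemma of Ewald, Larman, and Rogers \cite{ELR}.

\begin{Lemma}\label{mac}
Fix $\delta$ and $\sigma$, and write $M(z)=M(z;\delta,\sigma)$.
\begin{enumerate}
\item If $y\in z+\frac12M(z)$, then $M(z)\subset4M(y)$ and $M(y)\subset8M(z)$.
\item If $y\in z+\kappa M(z)$ with $\kappa\in[0,1]$, and $\delta'\ge\delta$, then $\|\nabla^2u_{\delta'}(y)-\nabla^2u_{\delta'}(z)\|\le c_0\kappa$, where $c_0$ depends only on the kernel.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) If $e\in M(z)$, then $y\pm e/2\in z+M(z)$. So $\Delta u(y;e/2)\le2\delta^2$, and $e/4\in M(y)$ by convexity. If $e\in M(y)$, then $b_z(y+e)+b_z(y-e)\le3\delta^2$. The points $z\pm e/2$ are the midpoints of $y\pm e$ and $2z-y$. So $\Delta u(z;e/2)\le4\delta^2$, and $e/8\in M(z)$.

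(b) Let $y=z+\kappa e$ with $e\in M(z)$, and let $\|h\|\le\delta'$. By \eqref{b}, the convex function $s\mapsto b_z(z+se+h)$ maps $[-1,1]$ into $[0,3\delta'^2]$. Thus $|b_z(y+h)-b_z(z+h)|\le3\kappa\delta'^2$. Integrate against the Hessian of the kernel.
\end{proof}

At a point where $\nabla^2u$ is singular, Alexandrov's theorem provides only nonconvex lower supports with nearly the right Hessian. Our first proposition provides convex ones. Its proof adapts the maximal function truncation of Acerbi and Fusco \cite{AF} to Macbeath regions.

\begin{Proposition}[convex second-order supports]\label{supp}
Let $B$ be a closed ball and $\ve\in(0,\frac12)$. There are sets $N(\delta_0)$, $0<\delta_0\le1$, with $|N(\delta_0)|\to0$ as $\delta_0\searrow0$, such that every $p\in B\setminus N(\delta_0)$ admits a convex function $\lambda_p\le u$ with $\lambda_p(p)=u(p)$ and
\begin{equation}\label{supp1}
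\nabla^2\lambda_p(z)\succeq\nabla^2u_{\delta_0}\big(\ve p+(1-\ve)z\big)-3\ve I\quad\mbox{on }\inte B .
\end{equation}
\end{Proposition}

\begin{proof}
In this proof $\delta$ ranges over the numbers $2^{-j}\delta_0$, $j\ge0$. Call $z\in B$ {\em rough} if $\|\nabla^2u_\delta(z)-\nabla^2u_{\delta_0}(z)\|>\ve$ for some $\delta$. In that case let $\delta_z\le\delta_0/2$ be the largest such $\delta$, and put $M_z=M(z;\delta_z,1)$. Define
$$N(\delta_0)=\bigcup_{z\ {\rm rough}}(z+\Lambda M_z),\qquad\Lambda=\max\{32/\ve^2,\ {\rm diam}\,B\}.$$

We first estimate this set. Since $\nabla^2u_\delta\to\nabla^2u$ a.e., the measure of
$$Z=\big\{y\in B+\B\ \big|\ \sup\nolimits_\delta\|\nabla^2u_\delta(y)-\nabla^2u_{\delta_0}(y)\|>\ve/2\big\}$$
tends to $0$ with $\delta_0$. By Lemma~\ref{mac}(b), $z+\kappa M_z\subset Z$ for rough $z$, where $\kappa=\min\{\frac12,\ve/(4c_0)\}$. Going through the values of $\delta_z$ in decreasing order, select a maximal disjoint family of sets $z_i+\frac12M_{z_i}$. Each set $z+\frac12M_z$ then meets a selected one with $\delta_{z_i}\ge\delta_z$. Lemma~\ref{mac}(a), applied at a common point, gives $M_z\subset32M_{z_i}$, and so $z+\Lambda M_z\subset z_i+(17+32\Lambda)M_{z_i}$. Therefore
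$$|N(\delta_0)|\le\big((17+32\Lambda)/\kappa\big)^n|Z|\to0 .$$

Now fix $p\in B\setminus N(\delta_0)$. Define a convex function $O\ge u$ with $O(p)=u(p)$ by
$$O\big(\ve p+(1-\ve)z\big)=\ve u(p)+(1-\ve)u(z).$$
With $\conv$ denoting the convex envelope, put
$$\lambda^\delta=(1-\ve)u_\delta+\ve\,\conv\min\{u+\delta^2/\ve,\ O-\delta^2/\ve\},\qquad\lambda=\max\{u,\sup\nolimits_\delta\lambda^\delta\}.$$
Then $\lambda^\delta\le u+\frac32\delta^2$ and $\lambda^\delta\le O$. So $\lambda$ is convex and $u\le\lambda\le O$. We claim that
\begin{equation}\label{supp2}
\lambda^{2\delta_z}(z)\ge u(z)+2\delta_z^2\quad\mbox{for every rough }z .
\end{equation}
Suppose not, and put $H=4\delta_z^2/\ve$. By the definitions of the envelope and of $O$, there are $t\in[0,1]$ and points $z',z''$ with $z=(1-t)z'+t\ve p+t(1-\ve)z''$ and
$$(1-t)b_z(z')+t\ve\, b_z(p)+t(1-\ve)b_z(z'')<(2t-\tfrac12)H .$$
In particular $t>\frac14$. Let $e=t\ve(p-z)$, so that $-e=(1-t)(z'-z)+t(1-\ve)(z''-z)$. Since $b_z$ is convex and vanishes at $z$, the left side above is at least $\Delta u(z;e)$. Hence $\Delta u(z;e)\le8\delta_z^2/\ve$. By convexity $(p-z)/\Lambda\in M_z$, contrary to the choice of $p$. This proves \eqref{supp2}.

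Let $z\in\inte B$ be a point at which $\lambda$ and $u$ are twice differentiable. If $z$ is rough, \eqref{supp2} and the bound $\lambda^\delta\le u+\frac32\delta^2$ show that $\lambda(z)=\lambda^\delta(z)$ for some $\delta>\delta_z$. If $z$ is not rough, then $\lambda(z)$ equals $u(z)$ or some $\lambda^\delta(z)$. In each case $\lambda$ is touched from below at $z$ either by $u$, or by $(1-\ve)u_\delta$ plus a convex function, and the Hessian of this $u$ or $u_\delta$ at $z$ is within $\ve$ of $\nabla^2u_{\delta_0}(z)$. Thus $\nabla^2\lambda\succeq\nabla^2u_{\delta_0}-2\ve I$ on $\inte B$. The function
$$\lambda_p(z)=\frac{\lambda(\ve p+(1-\ve)z)-\ve u(p)}{1-\ve}$$
has the required properties.
\end{proof}

The next lemma linearizes $\nabla u$ with error $o(\tau)$ on regions that may be much longer than $\tau$.

\begin{Lemma}\label{lin}
Let $\tau\le\sigma(\tau)\to0$ as $\tau\searrow0$, and write $M_\tau(z)=M(z;\tau,\sigma(\tau))$. Then
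$$r_\tau(z):=\tau^{-1}\max\big\{\|\nabla u(z+d)-\nabla u(z)-\nabla^2u(z)d\|\ \big|\ d\in\tfrac1{64}M_\tau(z)\big\}$$
tends to $0$ locally in measure as $\tau\searrow0$.
\end{Lemma}

\begin{proof}
By the theorems of Alexandrov and Egorov, it suffices to work on a compact set $H$ on which the second-order Taylor expansion of $u$ holds uniformly and $\nabla^2u$ is continuous. Fix $\eta>0$ and let $Y_\tau=\{z\in H\mid r_\tau(z)>\eta\}$. Let ${\rm out}_\tau(y)$ be the proportion of $y+\frac12M_\tau(y)$ lying outside $H$. Let ${\rm bad}_\tau(y)$ be the proportion of $y+\frac14M_\tau(y)$ lying in $Y_\tau$.

\smallskip
{\bf Claim.} {\em If $\tau_k\searrow0$, $y_k\in H$, and ${\rm out}_{\tau_k}(y_k)\to0$, then ${\rm bad}_{\tau_k}(y_k)\to0$.}
\smallskip

By John's theorem, $M_{\tau_k}(y_k)=T_kC_k$ with $T_k$ linear and $\B\subset C_k\subset\sqrt n\,\B$. Passing to subsequences, assume that $C_k\to C$ and $y_k\to\bar y$. Fix a unit vector $h$. Put $h_k=T_k^{-1}(\tau_kh)\in C_k$, $\varkappa=\la\nabla^2u(\bar y)h,h\ra$, and
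$$\Phi_k(s,\xi)=\tau_k^{-2}\,b_{y_k}(y_k+T_k\xi+s\tau_kh)=\Phi_k(0,\xi+sh_k).$$
These functions are convex, $0\le\sub_{ss}\Phi_k\le1$, and $0\le\Phi_k\le2+s^2$ on $\R\times C_k$ by \eqref{b}. We may thus assume that $\Phi_k\to\Phi$ and $\sub_s\Phi_k\to\sub_s\Phi$ locally uniformly on $\R\times\inte C$. Every point of $\frac12\inte C$ is a limit of points $\xi_k$ with $y_k+T_k\xi_k\in H$. The uniform expansion on $H$ therefore gives
$$\Phi(s,\xi)=\Phi(0,\xi)+s\beta(\xi)+\tfrac12\varkappa s^2\quad\mbox{on }\R\times\tfrac12\inte C$$
for some function $\beta$. As this is convex in $\xi$ for every real $s$, the function $\beta$ is affine.

Choose a smooth cutoff $\chi$, supported in $(-\frac1{10},\frac1{10})\times\frac38C$ and equal to $1$ near $[-\frac1{16},\frac1{16}]\times\frac13C$. Let
$$\Psi_k(s,\xi)=\chi(s,\xi)\big[\Phi_k(s,\xi)-\Phi_k(0,\xi)-s\beta(\xi)-\tfrac12\varkappa s^2\big].$$
On the support of $\chi$ we have $\xi+sh_k\in\frac12C_k$ for large $k$. Since ${\rm out}_{\tau_k}(y_k)\to0$, it follows that $\sub_{ss}\Phi_k\to\varkappa$ in $L^1$ there. Hence $\|\sub_{ss}\Psi_k\|_{L^1}\to0$. The norms $\|\sub_{\xi_i\xi_i}\Psi_k\|_{L^1}$ are bounded, because the $\Phi_k$ are convex and locally uniformly bounded. By \eqref{cz}, $\nabla_\xi\sub_s\Psi_k\to0$ in measure.

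Put $g_k(\xi)=\sub_s\Phi_k(0,\xi)=\tau_k^{-1}\la\nabla u(y_k+T_k\xi)-\nabla u(y_k),h\ra$. Since $\sub_s\Phi_k(s,\xi)=g_k(\xi+sh_k)$, Fubini's theorem shows that $\nabla g_k\to\nabla\beta$ in measure on $\frac14C_k$. Also $g_k\to\beta$ uniformly on $\frac38C_k$. Consequently
$$\max\big\{|g_k(\xi+\xi')-g_k(\xi)-\la\nabla g_k(\xi),\xi'\ra|\ \big|\ \xi'\in\tfrac18C_k\big\}\to0$$
in measure for $\xi\in\frac14C_k$. For $z=y_k+T_k\xi$, Lemma~\ref{mac}(a) gives $\frac1{64}M_{\tau_k}(z)\subset\frac18T_kC_k$. Letting $h$ run through a basis proves the claim.

Let $H_\tau=H+\sigma(\tau)\B$, so that $|H_\tau\setminus H|\to0$. Lemma~\ref{mac}(a) gives two implications. If $z\in y+\frac12M_\tau(y)$, then $y\in z+2M_\tau(z)$ and $|M_\tau(y)|\ge8^{-n}|M_\tau(z)|$. If $y\in z+\frac1{16}M_\tau(z)$, then $z\in y+\frac14M_\tau(y)$ and $|M_\tau(y)|\le8^n|M_\tau(z)|$. By Fubini's theorem these yield, respectively,
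$$\int_H{\rm out}_\tau\le C_n|H_\tau\setminus H|,\qquad|Y_\tau|\le C_n\int_{H_\tau}{\rm bad}_\tau .$$
The first estimate and the claim show that ${\rm bad}_\tau\to0$ in measure on $H$. The second then gives $|Y_\tau|\to0$.
\end{proof}

We turn to the faces. Write $p=x+v$ with $x=\nabla u(p)$. The faces of $u$ and of $q-u$ through $p$ are $x+\sub f(x)$ and $\sub f^*(v)+v$. Call $p$ {\em regular} if $v\in\ri\sub f(x)$ and $x\in\ri\sub f^*(v)$. By Proposition~\ref{cd}, a.e.\ point is regular. For regular $p$, define its {\em cell} $R(p)$ and an integer $m(p)$ by
$$R(p)=\ri\sub f^*(v)+\ri\sub f(x),\qquad m(p)=\dim\sub f(x).$$

\begin{Lemma}\label{cell}
Let $p=x+v$ be regular.
\begin{enumerate}
\item If $x'\in\ri\sub f^*(v)$ and $v'\in\ri\sub f(x)$, then $\sub f(x')=\sub f(x)$ and $\sub f^*(v')=\sub f^*(v)$. Thus $x'+v'$ is regular, $\nabla u(x'+v')=x'$, and the cells partition the set of regular points.
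\item Let $p'$ be regular. If $p'\in R(p)$, then $D(p,p')=0$. If $p'\notin R(p)$ and $D(p,p')=0$, then $m(p)>m(p')$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For any $y$, the function $f^*-\la y,\cdot\ra$ is affine on $\sub f(x)$. Hence, if $\sub f(y)$ meets $\ri\sub f(x)$, it contains $\sub f(x)$. The same principle applies to $\sub f^*$.

(a) The principle gives $\sub f(x)\subset\sub f(x')$. If $v''\in\sub f(x')$, it also gives $\sub f^*(v)\subset\sub f^*(v'')$, so $v''\in\sub f(x)$. The second equality is symmetric.

(b) Write $p'=x'+v'$ with $x'=\nabla u(p')$. By \eqref{D}, $D(p,p')=0$ means $v'\in\sub f(x)$. This holds for $p'\in R(p)$. Conversely, it implies $\sub f(x')\subset\sub f(x)$. If the two dimensions are equal, then $v'\in\ri\sub f(x)$. In that case $\sub f^*(v')=\sub f^*(v)$ by (a), and $p'\in R(p)$.
\end{proof}

Put $Q_\tau(z,h)=2\tau^{-2}b_z(z+\tau h)$. Points of a cell are written $x'+v'$ as in Lemma~\ref{cell}(a).

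\begin{Proposition}[Hessians along cells]\label{hess}
For a.e.\ $p=x+v$, the cell $R=R(p)$ has the following properties.
\begin{enumerate}
\item $Q_\tau(z,h)\to\la A(z)h,h\ra$ locally uniformly on $R\times\X$, where $A=\nabla^2u$ is continuous on $R$.
\item There is an orthogonal decomposition $\X=\X_0\oplus\X_*\oplus\X_1$, with $\para\sub f(x)\subset\X_0$ and $\para\sub f^*(v)\subset\X_1$, such that $A=0\oplus A_*\oplus I$ and $0\prec A_*\prec I$ on $R$.
\item $A_*(x'+v')^{-1}$ is affine in $v'$, and $(I-A_*(x'+v'))^{-1}$ is affine in $x'$. In particular, $A$ is $\C^\infty$-smooth on $R$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Applying Proposition~\ref{cd} first to $u$ and then to $q-u$ shows that
\begin{equation}\label{dense}
|N|=0\quad\Longrightarrow\quad R(p)\setminus N\mbox{ is dense in }R(p)\mbox{ for a.e. }p .
\end{equation}

(a) Since $\ell_{x'+v'}$ does not depend on $v'$, the function $Q_\tau(x'+v',h)$ is convex in $(v',h)$. The corresponding quotient for $q-u$ is $\|h\|^2-Q_\tau$, and it is convex in $(x',h)$. As $0\le Q_\tau\le\|h\|^2$, the functions $Q_\tau$ are locally equi-Lipschitz on $R\times\X$. By \eqref{dense} and Alexandrov's theorem they converge on a dense set, and (a) follows.

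(b) Fix $x'$ and write $A(v')$ for $A(x'+v')$. The function $\la A(v')h,h\ra$ is convex in $(v',h)$. Any $v''\in\ri\sub f(x)$ can be written as $(1-t)v'+tv'''$ with $0<t<1$ and $v'''\in\ri\sub f(x)$. Convexity gives $A(v'')\preceq(1-t)^{-1}A(v')$ and $I-A(v'')\succeq(1-t)(I-A(v'))$. Hence $\ker A$ and $\ker(I-A)$ do not depend on $v'$. By symmetry they do not depend on $x'$. Take them as $\X_0$ and $\X_1$. The inclusions hold because $u$ and $q-u$ are affine on their faces.

(c) Let $A^\dagger=0\oplus A_*^{-1}\oplus I$, $c=1/512$, and $S(p)=\{e\in\B\mid\Delta u(p;e)=0\}$. Thus $S(p)$ consists of those $e\in\B$ for which $p\pm e$ lie in the face of $u$ through $p$. We show that, for a.e.\ $p$,
\begin{equation}\label{mid}
A^\dagger(p+ce)+A^\dagger(p-ce)=2A^\dagger(p)\quad\mbox{for all }e\in S(p).
\end{equation}
The mapping $S$ has closed graph, so it is measurable. By Lusin's theorem it suffices to work on a compact set $H$ on which $S$ is continuous in the Hausdorff metric, with a nondecreasing modulus $\omega$. Apply Lemma~\ref{lin} with $\sigma(\tau)=\tau+\omega(\tau)$, and fix a unit vector $h$. Put $\tau'=\tau/128$. Along a sequence $\tau\searrow0$ that decreases fast enough, $r_\tau\to0$ a.e., and for a.e.\ $p\in H$ the point $y=p+\tau'h$ eventually belongs to $H$. By Proposition~\ref{cd}, we may assume that $r_\tau(p\pm ce)\to0$ for a dense set of $e\in S(p)$.

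Fix such an $e$, and choose $e'\in S(y)$ such that $k=e'-e$ has norm at most $\omega(\tau)$. The function $b_p$ is affine and nonnegative on $[y-e',y+e']$, and $b_p(y)\le\tau'^2/2$. So $b_p\le\tau'^2$ on this segment, while $b_p=0$ on $[p-e,p+e]$. For $z_\pm=p\pm ce$ and $|s|\le\frac14$,
$$z_\pm+sk+\tfrac12\tau'h=\tfrac12(y+2se')+\tfrac12\big(p+2(\pm c-s)e\big).$$
Convexity and \eqref{b} give $b_p(z_\pm+sk)\le2\tau'^2$. Therefore $k/4\in M_\tau(z_\pm)$, and
$$d_\pm:=\tau'h\pm ck\in\tfrac1{64}M_\tau(z_\pm).$$
The points $z_\pm+d_\pm=y\pm ce'$ lie in the face through $y$. It follows that
$$A(z_\pm)d_\pm=\nabla u(y)-\nabla u(p)+o(\tau)=\tau'A(p)h+o(\tau).$$
Multiply by $A^\dagger(z_\pm)$ and add. Since $A^\dagger A$ is the same projection at all points of the cell, the terms with $k$ cancel. In the limit,
$$2A^\dagger(p)A(p)h=\big(A^\dagger(z_+)+A^\dagger(z_-)\big)A(p)h .$$
Continuity extends this to all $e\in S(p)$. Letting $h$ run through a basis gives \eqref{mid}.

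By \eqref{dense} and continuity, for a.e.\ cell the identity \eqref{mid} holds at all of its points and for all small $e\in\para\sub f(x)$. So $A_*^{-1}$ is affine in $v'$. The same argument for $q-u$ gives the second assertion. Finally, $A_*(x'+v')^{-1}$ is an affine combination, with coefficients affine in $v'$, of its values at finitely many fixed $v'$. Each of these is smooth in $x'$.
\end{proof}

\begin{Remark}
By conjugacy, the second subderivative of $f$ at $x'$ for $v'$ is the quadratic form of $(A_*^{-1}-I)\oplus0$ on $\X_*\oplus\X_1$, and is $\infty$ elsewhere. So along a.e.\ cell its domain is a fixed subspace, and its values are affine in the subgradient. For $\C^2$-partly smooth functions, the dependence on the subgradient is described by the formula of \cite{HS}, in which the subspace is tangent to the active manifold and the form is the Hessian of a Lagrangian. Here there need be no active manifold, and $\X_0$ may be larger than $\para\sub f(x)$.
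\end{Remark}

\section{Strict Twice Epi-Differentiability off Sets of Small Measure}\label{sect:main}

We keep the notation of Section~\ref{sect:ae}. The first task is to select the set on which the proximal mapping will be preserved.

\begin{Lemma}\label{K}
For every ball $E$ and $0<\ve<|E|$, there are compact sets $K^0\subset K$ with $|E\setminus K^0|<\ve$ and the following properties.
\begin{enumerate}
\item All points of $K$ are regular, their cells satisfy Proposition~{\rm\ref{hess}}, and $m$ is continuous on $K$. Each nonempty intersection of $K$ with a cell $R$, called a {\em block}, equals
$$\conv\{\nabla u(p)\mid p\in K^0\cap R\}+\conv\{p-\nabla u(p)\mid p\in K^0\cap R\}.$$
\item $Q_\tau$ converges uniformly on $K\times\B$. In particular, $\nabla^2u$ is continuous on $K$.
\item Every neighborhood of a block contains a compact, relatively open subset of $K$ that is a union of blocks and includes the given one.
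\item There are a closed ball $B$ with $K\subset\inte B$ and numbers $\delta_k\searrow0$ such that, for all $p\in K^0$ and $k\ge3$, both $u$ and $q-u$ have supports at $p$ as in Proposition~{\rm\ref{supp}}, with parameters $1/k$ and $\delta_k$ in place of $\ve$ and $\delta_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By Lusin's theorem, choose a compact set $K^0\subset E$ of nearly full measure on which $m$ is continuous and Proposition~\ref{hess} applies. Define $K$ by the formula in (a). By Lemma~\ref{cell}(b), two regular points lie in one cell exactly when $D(p,p')=0$ and $m(p)=m(p')$. This relation is closed on $K^0$. Carath\'eodory's theorem then shows that each set $K\cap\{m=j\}$ is compact. So (a) holds, and the relation is closed on $K$ as well. We now shrink $K^0$ three times, each time by an arbitrarily small measure, and redefine $K$ accordingly. Shrinking preserves the properties already obtained.

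For $p\in K^0$, let $e_k(p)$ be the supremum of $|Q_\tau(z,h)-Q_{\tau'}(z,h)|$ over $z$ in the block of $p$, $h\in\B$, and rational $\tau,\tau'\in(0,1/k]$. This is a countable supremum of upper semicontinuous functions, and it tends to $0$ pointwise. Egorov's theorem gives (b).

The space of blocks is a quotient of $K$ by a closed equivalence relation, so it is compact and metrizable. Give it the image of Lebesgue measure on $K^0$. Choose a countable base of balls with null boundaries, and remove open neighborhoods of these boundaries of small total measure. What remains is compact and has a base of sets that are both open and closed. Keeping only those blocks gives (c).

For (d), choose $\delta_k$ so that the exceptional sets of Proposition~\ref{supp} have small total measure, and remove an open set containing them.
\end{proof}

Fix such sets, and a continuous extension $\widetilde A$ of $\nabla^2u|_K$ to $\X$ with $0\preceq\widetilde A\preceq I$. The next proposition makes the Hessian nearly continuous around one block. It is an insertion result in the spirit of Ilmanen's lemma \cite{Ilm}. The Hessian varies along the block, and Proposition~\ref{hess}(c) is what allows us to keep both inequalities that define $\cP$. Step~4 uses the convex envelope argument of Alvarez, Lasry, and Lions \cite{ALL}.

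\begin{Proposition}[insertion along a block]\label{ins}
Let $R_0$ be a block and $\ve\in(0,\frac14)$. There are $w\in\cP$ and a neighborhood $V$ of $R_0$ such that $w$ and $u$ have the same jets on $K^0\cap V$, and $\|\nabla^2w-\widetilde A\|\le6\ve$ a.e.\ on $V$.
\end{Proposition}

\begin{proof}
Let $R\supset R_0$ be the cell, and let $\Pi_0,\Pi_*,\Pi_1$ be the projections given by Proposition~\ref{hess}(b). Extend $A$ from $R$ by composing it with the orthogonal projection onto $\aff R$. Then $A$ is smooth near the closure of a bounded neighborhood $\Omega_0$ of $R_0$. We take $\Omega_0$ to be a sum of open convex subsets of $\X_0$, $\X_*$, and $\X_1$. On $\Omega_0$, the field $A$ does not depend on $\Pi_*z$, the field $A_*^{-1}$ is affine along $\X_0$, and $(I-A_*)^{-1}$ is affine along $\X_1$. Also $I-A\succeq\gamma(I-\Pi_1)$ for some $\gamma>0$. Since $A=\widetilde A$ on $R_0$, it suffices to obtain $\|\nabla^2w-A\|\le5\ve$ near $R_0$.

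\smallskip
{\em Step 1: choice of constants.} Let $\rho={\rm diam}\,\Omega_0$ and $z_0\in R_0$. On $\Omega_0$ put
$$G(z)=\big[I\oplus(I-A_*(z))^{-1}\oplus\ve^{-1}I\big]-\ve\big(2-\|z-z_0\|^2/\rho^2\big)I,\qquad a=I-G^{-1}.$$
The eigenvalues of the bracket are at least $1$. Hence $G\succ0$, and there is $c>0$ with
\begin{equation}\label{a}
A-5\ve I\preceq a\preceq A-2cI .
\end{equation}
The second derivative of the bracket vanishes on $\X_1\times\X_1$. So there is $C_1>0$ with
\begin{equation}\label{G}
G''(z)(e,e)\succeq\big(\ve\rho^{-2}\|e\|^2-C_1\|(I-\Pi_1)e\|^2\big)I .
\end{equation}
Fix $\eta\in(0,\ve]$ with $C_1\eta/\gamma\le\ve\rho^{-2}$.

For $\bar z\in\Omega_0$ and a unit vector $h$, define on $\Omega_0$ the affine mapping
$$\zeta(z)=\Pi_0h+A_*\big(\bar z+\Pi_0(z-\bar z)\big)^{-1}A_*(\bar z)\Pi_*h+\Pi_1h .$$
Then $\zeta(\bar z)=h$, and $\la A(z)\zeta(z),\zeta(z)\ra=\la A(\bar z)h,\zeta(z)\ra$ whenever $\Pi_1z=\Pi_1\bar z$. In general the two sides differ by $O(\|\Pi_1(z-\bar z)\|)$. Thus there is $C_2>0$ such that
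\begin{equation}\label{beta}
\begin{aligned}
\beta(z)&:=\la A(\bar z)h,\zeta(z)\ra+\tfrac\eta4\big(3-\|z-\bar z\|^2/\rho^2\big)+C_2\|\Pi_1(z-\bar z)\|^2\\
&\ \ge\la A(z)\zeta(z),\zeta(z)\ra+\tfrac\eta4 .
\end{aligned}
\end{equation}
Since $a$ is smooth, there is $C_3>0$ such that, for small $\tau$,
\begin{equation}\label{pull}
\tfrac12\sum_\pm(I\pm\tau\nabla\zeta)^{\top}a\big(z\pm\tau\zeta(z)\big)(I\pm\tau\nabla\zeta)\succeq a(z)-C_3\tau^2I .
\end{equation}
Put $\Lambda=C_2+(C_2+C_3)/c$. Choose $\nu\in(0,\min\{c,\eta\}]$ with $4C_2\rho^2\nu\le\eta$ and $8\nu\|\zeta\|^2\le\eta$ on $\Omega_0$. All these constants can be taken independent of $\bar z$ and $h$. Since $A\succeq\Pi_1$,
\begin{equation}\label{beta2}
\tfrac12\nabla^2\beta=C_2\Pi_1-\frac\eta{4\rho^2}I\preceq C_2(A-\nu I).
\end{equation}

{\em Step 2: barriers.} Let $d=\dist(\cdot,R_0)$. We claim that for all small $r>0$, with $\Omega=\{d<2r\}$, there are functions $L\le U$ on $\X$ and a neighborhood $V\subset\Omega$ of $R_0$ such that
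\begin{enumerate}[label={\rm(\roman*)}]
\item $L$ and $q-U$ are convex, $U-L\le r^2$, and $L=U$ on $\{d\ge r\}$;
\item $\nabla^2L\succeq A-\nu I$ and $\nabla^2U\preceq A+\nu I$ on $\Omega$;
\item $\ell_p\le L$ on $\Omega$ and $U(p)=u(p)$ for every $p\in K^0\cap V$.
\end{enumerate}
Put $\theta=\nu/2$. By Lemma~\ref{K}(b), $\nabla^2u_{\delta_k}\to A$ uniformly on $R_0$. Fix a large $k$ in Lemma~\ref{K}(d). As $R_0$ is convex, \eqref{supp1} and continuity provide, for small $r$ and all $p\in K^0\cap\Omega$, functions $\lambda_p\le u\le\mu_p$ with equality at $p$, such that $\lambda_p$ and $q-\mu_p$ are convex and
$$\nabla^2\lambda_p\succeq A-\theta I,\qquad\nabla^2\mu_p\preceq A+\theta I\quad\mbox{on }\Omega .$$
Let $\delta=r\sqrt{\theta/8}$, so that $0\le u_\delta-u\le\theta r^2/16$. The expansion of $u$ is uniform on $R_0$ and $\delta/r$ is fixed. Hence $\|\nabla^2u_\delta-A\|\le\theta$ on $\Omega$ for small $r$.

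Put $\ell=\max_{p\in R_0}\ell_p$ and $\pi=\min_{p\in R_0}\pi_p$. By \eqref{D} and the product form of a block, $\pi-\ell=d^2/2$. Choose $V$ so small that $\ell_p\le\ell+r^2/16$ and $\pi_p\ge\pi-r^2/16$ on $\Omega$ for all $p\in V$. Let $\phi(t)=rt/2-r^2/4$ for $t\le r$, and $\phi(t)=t^2/4$ for $t\ge r$. This function is convex and increasing, and $t^2/2-\phi(t)\ge r^2/8$. On $\Omega$ define
\begin{align*}
L_1&=\sup_{p\in K^0\cap V}\big[(1-\theta)\lambda_p+\theta\ell_p\big],&L_2&=(1-\theta)u_\delta+\theta\big(\ell+\phi(d)\big),\\
U_1&=\inf_{p\in K^0\cap V}\big[(1-\theta)\mu_p+\theta\pi_p\big],&U_2&=(1-\theta)u_\delta+\theta\big(\pi-\phi(d)\big).
\end{align*}
Then $L_1\le u\le U_1$, and the estimates above give $L_1\le U_2$ and $L_2\le U_1$. Moreover, $U_2-L_2=\frac\theta2\max\{r-d,0\}^2$. Let $L=\max\{L_1,L_2\}$ and $U=\min\{U_1,U_2\}$ on $\Omega$. Both equal $L_2=U_2$ where $d\ge r$, and we extend them to $\X$ by the formula for $L_2$. Properties (i)--(iii) follow; for (iii), note that $\lambda_p\ge\ell_p$.

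Fix such an $r$ with $\Omega\subset\Omega_0$ and $8\Lambda r^2\le\eta$. Put $\Omega'=\{d<3r/2\}$.

\smallskip
{\em Step 3: the envelope and its Hessian.} Call a function {\em admissible} if it is convex on $\X$, lies below $U$, and has Hessian $\succeq a$ on $\Omega$. By \eqref{a}, $\nabla^2L\succeq a+cI$ on $\Omega$, so $L$ is admissible. Let $w$ be the supremum of all admissible functions. It is admissible, and $L\le w\le U$. By (iii), it has the jets of $u$ on $K^0\cap V$ as soon as it is differentiable.

Take $\bar z\in\Omega'$ and a unit vector $h$. For small $\tau>0$ define on $\Omega'$
$$w^\tau(z)=\frac{1-\Lambda\tau^2}2\sum_\pm w\big(z\pm\tau\zeta(z)\big)+\tau^2\big(\Lambda L(z)-\tfrac12\beta(z)\big).$$
The first term is convex because $\zeta$ is affine. The second is convex by (i), (ii), \eqref{beta2}, and $\Lambda\ge C_2$. By \eqref{pull},
$$\nabla^2w^\tau\succeq a+\tau^2(\Lambda c-C_2-C_3)I\succeq a .$$
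By (ii) and \eqref{beta}, $\Delta U(z;\tau\zeta(z))\le\tau^2\beta(z)$ on $\Omega'$ for small $\tau$. Since $\beta\ge0$, this gives $w^\tau\le U$. In particular $w^\tau\le w$ where $d\ge r$. So replacing $w$ by $\max\{w,w^\tau\}$ on $\Omega'$ yields an admissible function, and therefore $w^\tau\le w$. At $\bar z$ this inequality reads
$$(1-\Lambda\tau^2)\,\tau^{-2}\Delta w(\bar z;\tau h)\le\beta(\bar z)+2\Lambda(w-L)(\bar z)\le\la A(\bar z)h,h\ra+\eta .$$
Since $w=U$ where $d\ge r$, we conclude that
\begin{equation}\label{soft}
a\preceq\nabla^2w\preceq A+\eta I\quad\mbox{on }\Omega .
\end{equation}
Hence $w\in\C^{1,1}(\Omega)$ and $\|\nabla^2w-A\|\le5\ve$ a.e.\ on $\Omega$.

\smallskip
{\em Step 4: $q-w$ is convex.} Let $\psi=q-w$, let $\widehat\psi$ be its convex envelope, and put $\widehat w=q-\widehat\psi$. Since $q-U$ is convex, $w\le\widehat w\le U$. The function $\widehat w$ is convex, being the supremum of the functions $\sum_it_i[w(\cdot+y_i)-q(y_i)]$ over all convex combinations with $\sum_it_iy_i=0$. It remains to prove that $\nabla^2\widehat w\succeq a$ on $\Omega'$. Then $\widehat w$ is admissible, and so $\widehat w=w$.

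The convex envelope of the restriction of $\psi$ to the closure of $\Omega'$ lies between $q-U$ and $\psi$. So it equals $\psi$ where $d\ge r$, and extends by $\psi$ to a convex function on $\X$. This extension is $\widehat\psi$. Consequently each $z\in\Omega'$ is a convex combination $\sum_it_iz_i$, with $t_i>0$ and $z_i\in\Omega$, such that $\widehat\psi(z)=\sum_it_i\psi(z_i)$. An affine support of $\widehat\psi$ at $z$ touches $\psi$ at every $z_i$, so the gradients $\nabla\psi(z_i)$ coincide. By \eqref{soft}, $\nabla^2\psi\succeq\gamma(I-\Pi_1)-\eta I$ on the convex set $\Omega$. Therefore
$$\gamma\|(I-\Pi_1)(z_i-z_j)\|^2\le\eta\|z_i-z_j\|^2 .$$
Summing with the weights $t_it_j$ gives $\gamma\sum_it_i\|(I-\Pi_1)(z_i-z)\|^2\le\eta\sum_it_i\|z_i-z\|^2$. Taylor's formula, \eqref{G}, and the choice of $\eta$ now yield
$$\overline G:=\sum\nolimits_it_iG(z_i)\succeq G(z).$$
Given $h\in\X$, put $h_i=G(z_i)\overline G^{-1}h$, so that $\sum_it_ih_i=h$. Then $\Delta\widehat\psi(z;\tau h)\le\sum_it_i\Delta\psi(z_i;\tau h_i)$. Since $\nabla^2\psi\preceq I-a=G^{-1}$,
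$$\limsup_{\tau\searrow0}\tau^{-2}\Delta\widehat\psi(z;\tau h)\le\sum\nolimits_it_i\la G(z_i)^{-1}h_i,h_i\ra=\la\overline G^{-1}h,h\ra\le\la G(z)^{-1}h,h\ra .$$
This says that $\nabla^2\widehat w\succeq a$. Hence $w=\widehat w\in\cP$.
\end{proof}

We can now prove the main result. Its proof first shifts the function values so that the inequalities of Proposition~\ref{ext} become strict between different blocks. It then joins the local solutions by averaging over nested neighborhoods, as in De Giorgi's slicing argument.

\begin{Theorem}[Lusin property of strict twice epi-differentiability]\label{main}
Let $f:\X\to\R\cup\{\infty\}$ be proper, lower semicontinuous, and convex. Let $E\subset\X$ be measurable with $|E|<\infty$, and let $\ve>0$. Then there are a compact set $K$ with $|E\setminus K|<\ve$ and a proper, lower semicontinuous, convex function $g$ such that
\begin{enumerate}
\item $\prox_g$ is $\C^1$-smooth on $\X$, so that $g$ is strictly twice epi-differentiable at every $x$ for every $v\in\sub g(x)$;
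\item $\prox_g=\prox_f$ on $K$;
\item $g(x)=f(x)+c\,\dim\sub f(x)$ for all $x\in\prox_f(K)$, with a constant $c\in(0,\ve)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We may assume that $E$ is a ball with $|E|>\ve$. Take $K$ from Lemma~\ref{K}.

\smallskip
{\em Step 1: shifting the values.} Replace the jet of $u$ at $p\in K$ by the jet with value $u(p)-cm(p)$ and the same gradient. This adds $cm(p)$ to $\alpha_p$, and $c(m(p)-m(p'))$ to $D(p,p')$. By Lemma~\ref{cell}(b), the original $D$ has a positive minimum over the compact set of pairs with $m(p)<m(p')$. Choose $c\in(0,\ve)$ with $cn$ below that minimum. By the same lemma, the shifted jets satisfy
\begin{equation}\label{strict}
D(p,p')=0\ \mbox{ if $p,p'$ lie in one block},\qquad D(p,p')>0\ \mbox{ otherwise}.
\end{equation}
From now on the jets on $K$ are the shifted ones. Let $\cS$ be the set of all $w\in\cP$ having these jets. It is convex, and it is nonempty by Proposition~\ref{ext}. It suffices to find $w\in\cS\cap\C^2$ and to take $g=w^*-q$.

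We will repeatedly use the following {\em gluing principle}. Suppose that finitely many disjoint compact sets each carry the jets of a function in $\cP$, and that $D>0$ for all ordered pairs of points from different sets. By continuity this remains true on small closed neighborhoods of the sets. By Proposition~\ref{ext}, a single function in $\cP$ then agrees with each given function near the corresponding set.

\smallskip
{\em Step 2: every $z\notin K$ carries a jet with $D(z,p)>0$ and $D(p,z)>0$ for all $p\in K$.} Write $p=x_p+v_p$ for $p\in K$, and put
$$\varphi(x)=\max_{p\in K}\{\la x,v_p\ra-\alpha^*_p\},\qquad\psi(v)=\max_{p\in K}\{\la x_p,v\ra-\alpha_p\}.$$
By \eqref{D}, it suffices to find $x+v=z$ with $\Theta:=\varphi(x)+\psi(v)-\la x,v\ra<0$. Indeed, one can then choose $\alpha_z$ strictly between $\varphi(x)$ and $\la x,v\ra-\psi(v)$. With $v=z-x$, the function $\Theta$ is strongly convex in $x$. At its minimizer there are convex combinations $\bar x=\sum_is_ix_{p_i}$ and $\bar v=\sum_jt_jv_{p'_j}$, over points active in $\psi(v)$ and $\varphi(x)$ respectively, with $x-\bar x=v-\bar v$. Substitution gives
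$$\Theta=-\sum_{i,j}s_it_jD(p_i,p'_j)-\|x-\bar x\|^2\le0 .$$
If $\Theta=0$, then $z=\bar x+\bar v$, and by \eqref{strict} all points with positive weights lie in one block. Lemma~\ref{K}(a) would give $z\in K$. So $\Theta<0$.

\smallskip
{\em Step 3: strict elements of $\cS$.} Call $w\in\cS$ {\em strict} if every point outside $K$ has a neighborhood on which $\gamma I\preceq\nabla^2w\preceq(1-\gamma)I$ for some $\gamma>0$. Let $W\in\cS$ and $z\notin K$. Glue $W$ on $K$ with the quadratic function that has Hessian $\frac12I$ and the jet of Step~2 at $z$. This gives $w^z\in\cS$ that equals $W$ near $K$ and has Hessian $\frac12I$ on an open ball around $z$. Countably many of these balls, with centers $z_i$, cover $\X\setminus K$. Hence
\begin{equation}\label{bar}
\overline W=\sum_{i\ge1}2^{-i}w^{z_i}
\end{equation}
is a strict element of $\cS$.

If $w$ is strict, its jets satisfy $D(p,p')>0$ whenever $p\ne p'$ and one of the two points lies outside $K$. Indeed, if $D(p,p')=0$, then \eqref{D} gives a point $y$ with $\ell_p(y)=w(y)=\pi_{p'}(y)$. So $w$ is affine on $[p,y]$, and $q-w$ is affine on $[y,p']$. If $p\notin K$, strictness forces first $y=p$ and then $p'=p$. The case $p'\notin K$ is symmetric.

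\smallskip
{\em Step 4: for each $k$ there is a strict $w_k\in\cS$ with $\|\nabla^2w_k-\widetilde A\|\le1/k$ a.e.\ near $K$.} Apply Proposition~\ref{ins} to every block, with tolerance $1/(12k)$. By Lemma~\ref{K}(c) and compactness, $K$ splits into finitely many disjoint compact unions of blocks $K_i$, such that $m$ has a constant value $m_i$ on $K_i$ and $K_i$ lies in the interior of one of the neighborhoods $V$. Let $(g_i+q)^*$ be the corresponding function. It has the jets of $u$ on $K^0\cap K_i$.

It then has them on all of $K_i$. To see this, take points $x_j+v_j$ of $K^0$ in one block of $K_i$, and convex combinations $x=\sum_js_jx_j$ and $v=\sum_jt_jv_j$. Then
$$\la x,v\ra\le g_i(x)+g_i^*(v)\le\sum\nolimits_js_jf(x_j)+\sum\nolimits_jt_jf^*(v_j)=\la x,v\ra .$$
Hence $v\in\sub g_i(x)$ and $g_i(x)=\sum_js_jf(x_j)=f(x)$.

By \eqref{strict}, the functions $(g_i+q)^*-cm_i$ can be glued along the sets $K_i$. The result lies in $\cS$, and its Hessian is within $1/(2k)$ of $\widetilde A$ near $K$. Its convex combination with a strict element, the latter with weight $1/(2k)$, is the required $w_k$.

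\smallskip
{\em Step 5: there is $W\in\cS$ with}
\begin{equation}\label{cont}
\lim_{t\searrow0}\ \operatorname*{ess\,sup}_{K+t\B}\|\nabla^2W-\widetilde A\|=0 .
\end{equation}
Fix a closed ball $B'\supset K+2\B$. We construct decreasing open sets $N_k$, with $K\subset N_k\subset K+\frac1k\B$, on which $\|\nabla^2w_k-\widetilde A\|\le1/k$ a.e. Given $N_k$, put $N^0=N_k$. Suppose that an open neighborhood $N^{j-1}$ of $K$ has been chosen. Since $w_k$ is strict and has the same jets as $w_{k+1}$ on $K$, we can glue $w_k$ on $B'\setminus N^{j-1}$ with $w_{k+1}$ on $K$. This gives $w_{k,j}\in\cS$ and an open neighborhood $N^j\subset N^{j-1}$ of $K$ with
$$w_{k,j}=w_k\ \mbox{ on }B'\setminus N^{j-1},\qquad w_{k,j}=w_{k+1}\ \mbox{ on }N^j .$$
Do this for $j=1,\ldots,k$, taking $N^1$ small enough to meet the requirements for $N_{k+1}$. Put $N_{k+1}=N^k$ and $\widetilde w_k=\frac1k\sum_jw_{k,j}$. Then $\widetilde w_k=w_k$ on $B'\setminus N_k$, and $\widetilde w_k=w_{k+1}$ on $N_{k+1}$.

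A point of $N_k$ belongs to at most one of the sets $N^{j-1}\setminus N^j$. So at a.e.\ such point, all but at most one of the $k$ Hessians $\nabla^2w_{k,j}$ are within $1/k$ of $\widetilde A$, and the remaining one is within $1$. Thus
$$\|\nabla^2\widetilde w_k-\widetilde A\|\le2/k\quad\mbox{a.e.\ on }N_k .$$
Let $W_j$ equal $w_1$ outside $N_1$, $\widetilde w_k$ on $N_k\setminus N_{k+1}$ for $k\le j$, and $w_{j+1}$ on $N_{j+1}$. On $B'$ we have $W_j=w_1+\sum_{k\le j}(\widetilde w_k-w_k)$, so $W_j\in\C^{1,1}$. Its Hessian agrees a.e.\ with that of the relevant piece, so $W_j\in\cS$. The limit $W$ of these functions belongs to $\cS$. It equals $\widetilde w_k$ on $N_k\setminus N_{k+1}$. Also $\nabla^2W=\widetilde A$ a.e.\ on $K$, because $\nabla W=\nabla u$ there. This proves \eqref{cont}.

\smallskip
{\em Step 6: smoothing outside $K$.} Form $\overline W$ from this $W$ as in \eqref{bar}. Each summand equals $W$ near $K$, and the Hessians are uniformly bounded. So $\overline W$ also satisfies \eqref{cont}. Since it is strict, there is a continuous function $\gamma$ on $\X\setminus K$ with $0<\gamma\le\dist(\cdot,K)$ and $3\gamma I\preceq\nabla^2\overline W\preceq(1-3\gamma)I$. Take a smooth, locally finite partition of unity $\{\chi_i\}_{i\ge1}$ on $\X\setminus K$ with compact supports. Put
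$$w=\overline W+\sum\nolimits_i\chi_i\big(\overline W_{s_i}-\overline W\big).$$
Mollifications of $\overline W$ converge to it in $\C^1$. Hence the radii $s_i$ can be chosen so small that the $i$th term has $\C^1$ norm at most $2^{-i}$ and, a.e.\ on the support of $\chi_i$,
\begin{gather*}
s_i\le\gamma/2,\qquad2\gamma I\preceq\nabla^2\overline W_{s_i}\preceq(1-2\gamma)I,\\
\big\|\nabla^2\big[\chi_i(\overline W_{s_i}-\overline W)\big]-\chi_i\nabla^2(\overline W_{s_i}-\overline W)\big\|\le2^{-i}\gamma .
\end{gather*}
The partial sums have uniformly bounded Hessians. So $w\in\C^{1,1}$, and $w$ has the jets of $\overline W$ on $K$. Outside $K$, the function $w=\sum_i\chi_i\overline W_{s_i}$ is smooth, and its Hessian is within $\gamma$ of $\sum_i\chi_i\nabla^2\overline W_{s_i}$. Hence $0\preceq\nabla^2w\preceq I$ there, and \eqref{cont} gives $\nabla^2w(z)\to\widetilde A(p)$ as $z\to p\in K$. On $K$ we have $\nabla^2w=\widetilde A$ a.e. Thus the distributional Hessian of $w$ is a continuous field with values between $0$ and $I$. Therefore $w\in\cS\cap\C^2$.
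\end{proof}

The first example shows that strict twice epi-differentiability cannot be replaced in Theorem~\ref{main} by $\C^2$-partial smoothness, even if the latter is required only at the points of agreement. Recall from \cite{Lew} that $\C^2$-partial smoothness of $g$ at $x$ involves a $\C^2$ manifold $\M$ on which $g$ is $\C^2$-smooth and whose normal space at $x$ is $\para\sub g(x)$.

\begin{Example}[failure for $\C^2$-partial smoothness]\label{ex1}
Let $C\subset[0,1]$ be compact and nowhere dense with $|C|>0$. Let $\omega:\R\to[0,1]$ be smooth and vanish exactly on $C$. The strictly increasing function $J(z)=\int_0^z\omega$ is the proximal mapping of a convex function $f$. Let $g$ be any convex function. We claim that the set of $z\in C$ such that $\prox_g(z)=J(z)$ and $g$ is $\C^2$-partly smooth at $J(z)$ is null.

If the manifold has dimension $0$, then $\sub g(J(z))$ is a nontrivial interval. This happens for only countably many $z$, because $J$ is injective. If the manifold has dimension $1$, then $g$ is $\C^2$-smooth near $J(z)$, and so $\prox_g'(z)>0$. But $\prox_g'=J'=0$ a.e.\ on the part of $C$ where the two mappings agree. This proves the claim.
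\end{Example}

\begin{Remark}
The function $f$ in Example~\ref{ex1} is strictly twice epi-differentiable everywhere, yet it is not $\C^2$-partly smooth at any point of $J(C)$. The function $|x_1^3x_2^2|$ is proposed in \cite{HS} to separate the two notions in this way. That function is of class $\C^2$, hence partly smooth relative to $\R^2$, and Example~\ref{ex1} can serve in its place.
\end{Remark}

\begin{Example}[the shift of values and the finiteness of $|E|$ are needed]
Let $f=|\cdot|$ on $\R$, so that $u(z)=\frac12\max\{|z|-1,0\}^2$. Suppose that $w\in\cP$ agrees with $u$ on subsets of positive measure of both $(0,1)$ and $(1,2)$. Then the jets agree at some $p\in(0,1)$ and $p'\in(1,2)$. The inequalities $\ell_p\le w\le\pi_{p'}$ give $w(1)=0$. Convexity of $w$ and $q-w$ then gives $w=u$ on $[p,p']$, so $w\notin\C^2$. Thus the Moreau envelopes $q-u$ and $q-w$ cannot be matched in Theorem~\ref{main}.

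Next, on $\R^2$ let $f(x_1,x_2)=|x_1|$ if $x_2=0$, and $\infty$ otherwise. Then $u$ depends only on $z_1$. Suppose that $w\in\cP$ and that $\nabla w=\nabla u$ outside a set of finite measure. On a.e.\ vertical line, the monotone function $\sub_2w$ vanishes outside a set of finite length, hence identically. So $w$ depends only on $z_1$. This forces $\nabla w=\nabla u$ everywhere, and again $w\notin\C^2$.
\end{Example}

\section{Generalized Equations with Arbitrary Convex Regularizers}\label{sect:app}

We first record a local version of Theorem~\ref{main} for the class of functions considered in \cite{HS}. If $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, there are $\rho\ge0$ and bounded neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$ such that
\begin{equation}\label{pr}
f(y)\ge f(x)+\la v,y-x\ra-\rho\,q(y-x)\quad\mbox{for all }y\in U,\ (x,v)\in\Gamma:=(U\times V)\cap\gph\sub f .
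\end{equation}

\begin{Corollary}[prox-regular functions]
Assume \eqref{pr}, and let $\ve>0$. There is a function $g$, with $g+\rho q$ convex, that is strictly twice epi-differentiable at all points of $\gph\sub g$ and such that $\Gamma\setminus\gph\sub g$ has $n$-dimensional Hausdorff measure less than $\ve$.
\end{Corollary}

\begin{proof}
Let $f_0(y)=\sup\{f(x)+\rho q(x)+\la v+\rho x,y-x\ra\mid(x,v)\in\Gamma\}$. This function is convex, and \eqref{pr} shows that $v+\rho x\in\sub f_0(x)$ for $(x,v)\in\Gamma$. So $\Gamma$ lies in the image of a ball $E$ under the Lipschitz mapping
$$z\mapsto\big(\prox_{f_0}(z),\ z-(1+\rho)\,\prox_{f_0}(z)\big).$$
Apply Theorem~\ref{main} to $f_0$ and $E$ with a small enough tolerance, obtaining $g_0$ and $K$. Put $g=g_0-\rho q$. The image of $K$ lies in $\gph\sub g$, and the image of $E\setminus K$ has small Hausdorff measure. Subtracting a quadratic function preserves strict twice epi-differentiability.
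\end{proof}

Now let $f$ be convex, and consider the generalized equation
\begin{equation}\label{ge}
p\in\psi(x)+\sub f(x),
\end{equation}
where $\psi:\X\to\X$ is $\C^1$-smooth and need not be monotone. The next result shows that a single strictly twice epi-differentiable function can stand in for $f$, simultaneously for all $\psi$ that obey a given bound.

\begin{Theorem}[exact replacement of the regularizer]\label{thm:ge}
Let $f$ be convex, and let $\kappa,\ve>0$. There is a convex, everywhere strictly twice epi-differentiable function $g$ with the following property. For every $\C^1$-smooth $\psi$ with $\|\psi\|\le\kappa$ and $\|\nabla\psi\|\le\kappa$ on $\kappa\B$, there is a set $N_\psi$ with $|N_\psi|<\ve$ such that, for all $p\in\kappa\B\setminus N_\psi$,
\begin{enumerate}
\item \eqref{ge} and $p\in\psi(x)+\sub g(x)$ have the same solutions in $\kappa\B$, and there are finitely many of them;
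\item for each such solution $x$, the mapping $(\psi+\sub g)^{-1}$ has a single-valued $\C^1$-smooth localization around $p$ for $x$. In particular, $\psi+\sub g$ is strongly metrically regular at $x$ for $p$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $g$ and $K$ from Theorem~\ref{main}, with $E=3\kappa\B$ and $2(1+\kappa)^n|E\setminus K|<\ve$. For $h\in\{f,g\}$ put
$$\Psi_h(z)=\psi(\prox_h(z))+z-\prox_h(z),\qquad Z_h=\{z\in E\mid\prox_h(z)\in\kappa\B\}.$$
The inclusion $p\in\psi(x)+\sub h(x)$ holds exactly when $x=\prox_h(z)$ for some $z$ with $\Psi_h(z)=p$, and then $z=x+p-\psi(x)$. If $p,x\in\kappa\B$, this $z$ belongs to $Z_h$. Let $N_\psi$ be the union of $\Psi_f(Z_f\setminus K)$, $\Psi_g(Z_g\setminus K)$, and the set of critical values of $\Psi_g$. Each $\Psi_h$ is $(1+\kappa)$-Lipschitz on $Z_h$. The critical values of the $\C^1$ mapping $\Psi_g:\X\to\X$ form a null set by Sard's theorem. Hence $|N_\psi|<\ve$.

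Let $p\in\kappa\B\setminus N_\psi$. All relevant points $z$ lie in $K$, where the two proximal mappings agree, so the two solution sets coincide. At each such $z$ the Jacobian $\nabla\Psi_g(z)$ is invertible. These points are therefore isolated in the compact set $Z_g$, and (a) follows. By the inverse function theorem, $\prox_g\circ\Psi_g^{-1}$ is the localization required in (b).
\end{proof}

Note that $g$ does not depend on $\psi$. This is relevant to the sample average approximations studied in \cite{KiR,DDJ,HS}, where $\psi$ is an expected gradient and is replaced by empirical averages $\psi_k$. Suppose that $\psi$ satisfies the bounds of Theorem~\ref{thm:ge} strictly, and that $\psi_k\to\psi$ in $\C^1(\kappa\B)$ with probability one. Then, with probability one, the same $g$ serves for the true problem and for all sampled problems with $k$ large, each with its own exceptional set of measure less than $\ve$. For $p\in\kappa\B\setminus N_\psi$, the problem with regularizer $g$ has the smooth localization that is assumed in the central limit theorem \cite[Theorem~3.1]{DDJ} and is derived in \cite{HS} from $\C^2$-partial smoothness.

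\end{document}
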